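\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\takeaway}[1]{\par\medskip\noindent\fbox{\parbox{0.97\linewidth}{\textbf{Takeaway.} #1}}\par\medskip}

\title{The Exact Price of Evading a Stateful Defense}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stateful defenses reject queries that resemble earlier ones, which forces a black-box attacker to estimate gradients from widely spaced probes. Hooda et al.\ bounded the detection rate of these defenses and suggested that the attacker pays for evasion with a worse gradient. However, they left open how much an optimal attacker must pay. We determine this for Gaussian process classifiers on the unit sphere of $\mathbb{R}^d$, including infinitely wide random ReLU networks. If the defense rejects cosine similarity $q$ or more, then $N$ queries reveal the components of the gradient up to degree $(1+o(1))\log(N/d)/\kappa(q)$ and essentially nothing beyond, where $\kappa(q)$ is an explicit elliptic integral. The lower bound covers all adaptive attacks with exact scores. Once $N/d$ exceeds every power of $\log d$, it is matched by a non-adaptive attack that is never flagged. As a consequence, the defense stops every polynomial-query attack on a random ReLU network of depth $\sqrt{\log d}\ll L\ll\sqrt d$, at perturbation sizes for which $d$ queries would otherwise suffice. At depth $L\ll\sqrt{\log d}$ it gives no such protection. We compute the optimal success probability throughout the transition.
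\end{abstract}

\section{Introduction}

An attacker who can only query a classifier can still find adversarial examples, usually by estimating a gradient from many nearby inputs~\cite{nes}. Stateful defenses exploit this pattern: they store past queries and refuse any new one that is too close to a stored one~\cite{sd,blacklight,piha}. The attacker's natural reply is to spread the probes out until they are accepted~\cite{oars}.

Hooda et al.~\cite{hooda} gave a theoretical account of this exchange. For Gaussian probes of scale $\beta$, they bounded the detection rate in terms of the false positive rate $\alpha^{fp}$, and showed that a large $\beta$ defeats detection. They then argued that a large $\beta$ also damages the estimated gradient. The value of the defense rests on this second claim, but their argument concerns a single estimator. It does not exclude an attacker who places the probes differently or combines the answers more cleverly.

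We determine how far that claim can be strengthened when the classifier is an isotropic Gaussian process on the sphere. For a cosine similarity threshold $q\in(0,1)$, dimension $d$ and query budget $N$, define
\begin{equation}\label{eq:kappa}
\kappa(q)=(1-q)\int_0^{\pi/2}\frac{d\varphi}{\sqrt{\cos^2\varphi+q^2\sin^2\varphi}},
\qquad D^*=\frac{\log(N/d)}{\kappa(q)} .
\end{equation}
We prove that no attack learns the part of the gradient contributed by polynomial degrees above about $D^*$ (Theorem~\ref{thm:lower}). We also construct an attack, with detection rate zero, that learns the part below about $D^*$ (Theorem~\ref{thm:attack}). Thus evasion imposes no fixed loss of accuracy, but each further degree multiplies the query cost by $e^{\kappa(q)}$. We then express this cost in terms of $\alpha^{fp}$, and use it to locate the depth at which a stateful defense begins to protect a random ReLU network (Theorem~\ref{thm:depth}).

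\section{Background}

\subsection{Black-box Attacks}
Let $f$ be a score whose sign is the predicted label, and let $x$ be the target input. The attacker seeks $x_{adv}$ with $\|x_{adv}-x\|_2\le\epsilon$ and $f(x_{adv})f(x)<0$. Attacks such as NES~\cite{nes} choose a direction by averaging random perturbations weighted by their scores. Our attack also randomizes the probe radius and gives the radii signed weights. This device comes from the higher-order kernel estimators of Polyak and Tsybakov~\cite{pt}. What is new is the optimal choice of weights when small radii are forbidden.

Random networks are a standard model for adversarial examples. On unit-norm inputs they are fooled by perturbations of size about $d^{-1/2}$~\cite{bubeck,bartlett,depalma}. Lower bounds are known for attacks with unrestricted queries~\cite{gluch} and for finite differences with noisy answers~\cite{lam}. In our setting the answers are exact, and the difficulty comes entirely from the spacing of the queries.

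\subsection{Stateful Defenses}
In the model of~\cite{hooda}, a defense has a feature extractor $H$ and a threshold $\tau$. It flags $y$ if $\|H(y)-H(y')\|\le\tau$ for an earlier query $y'$. The extractor satisfies
\begin{equation}\label{eq:lip}
K_L\|y-y'\|\le\|H(y)-H(y')\|\le K_U\|y-y'\| .
\end{equation}
The OARS attack~\cite{oars} breaks several defenses empirically by tuning the probe scale. Lee et al.~\cite{lee} respond with randomized similarity tests and a test on the sequence of scores. We know of no earlier query lower bound against a similarity threshold that covers all adaptive attacks.

The closest statement to ours is Theorem~4.1 of~\cite{hooda}. It bounds from below the probability that a Gaussian sketch preserves the norm of the gradient, so it cannot show that an attack fails. It is also incorrect as printed: for any tolerance below $1$, its left side tends to $0$ as $\beta\to0$, while its right side tends to $1$. We do not use it.

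\medskip\noindent\textbf{Extrapolation.}
Harmonic measure is the classical tool for quantifying analytic continuation; see~\cite{trefethen}. Designing a linear estimator by duality and bounding the dual problem by complex analysis follows Moitra and Saks~\cite{ms} and Polyanskiy, Suresh and Wu~\cite{psw}. Poisson truncation is borrowed from Orlitsky, Suresh and Wu~\cite{osw}. Our contributions are to reduce arbitrary separated, noiseless queries to a one-dimensional extrapolation problem, and to solve that problem with the sharp constant.

\section{Trade-offs between Evasion and Gradient Accuracy}

We first study a toy attacker who uses a single probe radius. This case confirms the intuition of~\cite{hooda} and introduces the inequality behind our lower bound. We then remove all restrictions on the attacker.

\subsection{Toy Model}

\noindent\textbf{Classifier.}
Inputs lie on the unit sphere of $\mathbb{R}^d$, with $d\ge3$. Put $m=d-1$. The score $f$ is a centered Gaussian process with
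\[
\E f(y)f(y')=\xi(\ip{y}{y'}),\qquad \xi(t)=\sum_{p\ge0}\xi_pt^p,\qquad \xi_p\ge0,\qquad \xi(1)\le\xi'(1)=1 .
\]
Equivalently, $f=\sum_pf_p$, where $f_p(y)=\sqrt{\xi_p}\ip{T_p}{y^{\otimes p}}$ and the $T_p$ are independent standard Gaussian tensors. Let $g_p\in x^\perp$ be the gradient of $f_p$ along the sphere at $x$, and let $g=\sum_pg_p$. Write $w_p=p\xi_p$, and let $y^\perp$ be the projection of $y$ onto $x^\perp$. Then
\begin{equation}\label{eq:cov}
g_p\sim\mathcal N(0,w_pI_m),\qquad g\sim\mathcal N(0,I_m),\qquad \E[f_p(y)g_p]=w_p\ip{x}{y}^{p-1}y^\perp .
\end{equation}
The share of the gradient above degree $D$ is $W(D)=\sum_{p>D}w_p$.

\medskip\noindent\textbf{Defense.}
A query $y$ is flagged, and left unanswered, if $\ip{y}{y'}\ge q$ for an earlier query $y'$. The answered queries are therefore \emph{$q$-separated}: their pairwise inner products are below $q$. General extractors are treated in Section~\ref{sec:q1}.

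\medskip\noindent\textbf{Attacker.}
The attacker knows $\xi$ and $q$, is told $f(x)$ without querying it, and receives the exact scores of at most $N$ accepted queries. It may be adaptive, randomized and computationally unbounded. Let $R_q(N)$ be the infimum of $\E\|\hat g-g\|^2/m$ over all attacks and their estimates $\hat g$.

For a fixed finite set $Y$, let $e(Y)$ be this error for the conditional mean of $g$ given $f$ on $Y\cup\{x\}$. Each query and each flag is determined by the attacker's coins and the earlier answers. By induction on the queries, conditioning on a transcript is therefore ordinary Gaussian conditioning at the realized set $Y$ of answered queries. The conditional covariance of $g$ is at most $I_m$ and has trace $m\,e(Y)$, whatever the answers were. Hence
\begin{equation}\label{eq:design}
R_q(N)=\inf\{e(Y): Y\text{ is $q$-separated},\ |Y|\le N\}.
\end{equation}

For a signed measure $\mu$ on $[-1,1]$, write $\|\mu\|$ for its total variation and $\mu_n=\int t^n\,d\mu$ for its moments.

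\begin{theorem}\label{thm:toy}
Fix points $y_i$ and vectors $v_i\in x^\perp$. Put $t_i=\ip{x}{y_i}$, $\hat g=\sum_iv_if(y_i)$ and $\mu=\frac1m\sum_i\ip{v_i}{y_i}\delta_{t_i}$. Then
\begin{equation}\label{eq:moment}
\frac1m\E\|\hat g-g\|^2\ge\sum_{p\ge1}w_p(1-\mu_{p-1})^2 .
\end{equation}
In particular, if all $y\in Y$ have $\ip{x}{y}=t$, and $\xi'(t^2)>0$, then
$e(Y)\ge1-\xi'(t)^2/\xi'(t^2)-1/m$.
\end{theorem}

\begin{proof}
The vectors $r_p=g_p-\sum_iv_if_p(y_i)$ are independent and centered, and they sum to $g-\hat g$. By \eqref{eq:cov}, $\E\ip{r_p}{g_p}=mw_p(1-\mu_{p-1})$ and $\E\|g_p\|^2=mw_p$. Cauchy--Schwarz gives $\E\|r_p\|^2\ge mw_p(1-\mu_{p-1})^2$. Summing proves \eqref{eq:moment}.

The conditional mean projects each coordinate of $g$ onto the span of the observations in $L^2$. These coordinates are orthonormal. By Bessel's inequality, \emph{deleting one observation increases the normalized error by at most $1/m$}. After deleting $f(x)$, the conditional mean has the form above with $\mu=\lambda\delta_t$ for some $\lambda$. The right side of \eqref{eq:moment} is then $1-2\lambda\xi'(t)+\lambda^2\xi'(t^2)$. Minimize over $\lambda$.
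\end{proof}

If all $w_p>0$ and $|t|<1$, then $\xi'(t)^2<\xi'(t^2)$ by Cauchy--Schwarz. The toy attacker idealizes Gaussian probes of scale $\beta$, which after normalization have $t\approx(1+\beta^2d)^{-1/2}$ and mutual similarity about $t^2$.

\takeaway{In high dimension, an attacker who evades detection by using one large radius has an error floor. More queries and better post-processing do not remove it.}

\subsection{General Analysis}

We now allow arbitrary queries. The constants $c,C>0$ depend only on the parameters declared fixed, and may change from line to line. In particular, they do not depend on $d$, $N$, $B$ or $\xi$. Both main theorems rest on the following lemma, proved in Appendix~\ref{app:moments}.

\begin{lemma}\label{lem:moments}
Fix $a,\eta\in(0,1)$. Let $A\ge1$ and $D_A=2\log A/\kappa(a^2)$.
\begin{enumerate}
\item[(a)] If a signed measure $\mu$ on $[-a,a]$ has $\sum_n|\mu_n|\le M$ and $\|\mu\|\le AM$, then
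\[|\mu_n|\le CM\exp\big(-c\,[n-(1+\eta)D_A]\big)\quad\text{for all }n\ge0.\]
\item[(b)] Let $X$ be Poisson with mean $(1-\eta)D_A$. With $\zeta=CA^{-c}$, there is a signed measure $\mu$ on $[-a,a]$ such that
\[\|\mu\|\le\zeta A,\qquad |\mu_n-\Prob[X\ge n]|\le\zeta\quad\text{for all }n\ge0.\]
\end{enumerate}
\end{lemma}

\begin{theorem}[Lower bound]\label{thm:lower}
Fix $q,\eta\in(0,1)$ and $r>1$. Suppose $w_p\ge p^{-r}/B$ for all $p\ge1$, where $B\ge1$. Then for every $N\ge d$,
\[
R_q(N)\ge\Big(1-\frac1{\log N}\Big)\,W\Big((1+\eta)D^*+C\log(2B\log N)\Big)-\frac Cd .
\]
\end{theorem}

\begin{proof}
Put $\Lambda=2B\log N\ge2$ and $A=\sqrt{N/d}$. By continuity of $\kappa$, choose $a\in(\sqrt q,1)$ and $\eta'\in(0,1)$ with $(1+\eta')/\kappa(a^2)\le(1+\eta)/\kappa(q)$. By \eqref{eq:design}, it suffices to bound $e(Y)$ for a fixed $q$-separated set of at most $N$ points.

\emph{Step 1: few queries are near $\pm x$.}
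If $n$ points of $Y$ have $\ip{x}{y_i}>a$, their sum satisfies
\[n^2a^2\le\Big\|\sum y_i\Big\|^2\le n+n^2q .\]
So $n\le1/(a^2-q)$, and the same holds for $-x$. Delete these observations and $f(x)$. As in Theorem~\ref{thm:toy}, this increases the error by at most $C/d$. Let $\hat g=\sum_iv_if(y_i)$ be the conditional mean given the remaining observations. Its measure $\mu$ is supported on $[-a,a]$. Since $\hat g$ is a projection, both $\E\|\hat g\|^2$ and $\E\|\hat g-g\|^2$ are at most $m$.

\emph{Step 2: high degrees act as independent noise.}
Let $\theta=\arccos q$, and let $P$ be the least integer with $\cos(\theta/2)^P\le1/(4N)$. Put $G_{ij}=\ip{y_i}{y_j}$ and $S_{ij}=G_{ij}^P(1+G_{ij})$. The diagonal entries of $S$ equal $2$. An entry with $-\cos(\theta/2)\le G_{ij}<q$ has $|S_{ij}|\le1/(2N)$.

Each row has at most one entry with $G_{ij}<-\cos(\theta/2)$, because two points at angle less than $\theta/2$ from $-y_i$ would violate separation. That entry has $|S_{ij}|\le1$. Diagonal dominance gives $S\succeq I/2$. Entrywise powers of $G$ are positive semidefinite, so
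\[
(\xi(G_{ij}))_{ij}\succeq\nu I,\qquad \nu=\tfrac12\min(\xi_P,\xi_{P+1})\ge\Lambda^{-C}.
\]
It follows that $\nu\sum_i\|v_i\|^2\le\E\|\hat g\|^2\le m$. Therefore
\[
\|\mu\|\le\frac1m\sum_i\|v_i\|\le\sqrt{\frac{N}{m\nu}}\le A\Lambda^C .
\]

\emph{Step 3: the moments are controlled.}
By \eqref{eq:moment}, $w_p(1-\mu_{p-1})^2\le1$ for each $p$. Thus
\[|\mu_n|\le\min\{1+\sqrt B(n+1)^{r/2},\ A\Lambda^Ca^n\}.\]
Use the first bound below $n_0=\lceil\log(A\Lambda^C)/\log(1/a)\rceil=O(\Lambda)$, and the second from $n_0$ on. After increasing $C$, we get $\sum_n|\mu_n|\le\Lambda^C$.

\emph{Step 4: the high moments are small.}
Apply Lemma~\ref{lem:moments}(a) with $M=\Lambda^C$ and $\eta'$. For a large enough constant $C'$, every $p>(1+\eta)D^*+C'\log\Lambda$ has $|\mu_{p-1}|\le1/\Lambda$. For these $p$ we have $(1-\mu_{p-1})^2\ge1-1/\log N$. Substitute this into \eqref{eq:moment}.
\end{proof}

\begin{theorem}[Matching attack]\label{thm:attack}
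Fix $q,\eta\in(0,1)$. For every $\xi$ and $d\le N\le\exp(d^{1/3})$, there is a non-adaptive attack with at most $N$ queries that is never flagged and satisfies
\[
\frac1m\E\|\hat g-g\|^2\le W\big((1-\eta)D^*\big)+C\Big(\frac dN\Big)^c+\frac{C\log^2N}{d}.
\]
\end{theorem}

\begin{proof}
Choose $a\in(0,\sqrt q)$ and $\eta'\in(0,1)$ with $(1-\eta')^2/\kappa(a^2)\ge(1-\eta)/\kappa(q)$. Take $\mu$, $X$ and $\zeta$ from Lemma~\ref{lem:moments}(b), with $A=\sqrt{N/d}$ and $\eta'$. We may assume $\zeta\le1/2$, since otherwise $\hat g=0$ satisfies the claim for large $C$.

\emph{The attack.}
For $i\le N$, draw $t_i$ from $|\mu|/\|\mu\|$ and a uniform unit vector $u_i\in x^\perp$, all independently. Set
\[
y_i=t_ix+\sqrt{1-t_i^2}\,u_i,\qquad
\psi(t)=\frac{\|\mu\|}{\sqrt{1-t^2}}\frac{d\mu}{d|\mu|}(t),\qquad
\hat g=\frac mN\sum_i\psi(t_i)f(y_i)u_i .
\]
With $Z=\ip{u_1}{u_2}$, we have $|\ip{y_1}{y_2}|\le a^2+|Z|$. Concentration on the sphere gives $\Prob[|Z|\ge q-a^2]\le2e^{-cd}$. The attacker checks separation beforehand, and if the check fails it outputs $0$ without querying. This event is independent of $f$, so it adds at most $N^2e^{-cd}\le C/d$ to the error. It remains to analyze $\hat g$ as displayed.

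\emph{The error.}
By \eqref{eq:cov}, $\E\ip{\hat g}{g}/m=\sum_pw_p\mu_{p-1}$. Separating the diagonal terms of $\|\hat g\|^2$ gives
\[
\frac1m\E\|\hat g\|^2\le\frac{\zeta^2}{1-a^2}+\Big(1-\frac1N\Big)\sum_p\xi_pV_p,\qquad
V_p=m\,\E\big[\psi(t_1)\psi(t_2)Z\ip{y_1}{y_2}^p\big].
\]
Expand $\ip{y_1}{y_2}^p$ binomially. Odd moments of $Z$ vanish, so
\[
V_p=\sum_{0\le j\le(p-1)/2}\binom p{2j+1}\,m\E Z^{2j+2}\,\Big(\int t^{p-2j-1}(1-t^2)^j\,d\mu\Big)^2\ \ge0 .
\]
The term $j=0$ equals $p\mu_{p-1}^2$. Every moment of $\mu$ is at most $2$ in absolute value, so the $j$th integral is at most $2^{j+1}$ in absolute value. Also $m\E Z^{2j+2}\le(2j+1)!!/m^j$. Hence
\[
V_p\le p\mu_{p-1}^2+4p\big(e^{2p^2/m}-1\big).
\]
For $p\le2\log N/\log(1/q)$, the last term is at most $Cp\log^2N/d$. For larger $p$, the definition of $V_p$ gives $V_p\le CN(q^p+2e^{-cd})\le C/d$. Combining these estimates,
\[
\frac1m\E\|\hat g-g\|^2\le\sum_pw_p(1-\mu_{p-1})^2+C\zeta^2+\frac{C\log^2N}d .
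\]
Finally, $(1-\mu_{p-1})^2\le\Prob[X<p-1]+3\zeta$. For $p\le(1-\eta)D^*\le(1-\eta')\E X$, the Chernoff bound makes this probability at most $\exp(-\eta'^2\E X/2)\le A^{-c}$. The remaining $p$ have total weight $W((1-\eta)D^*)$.
\end{proof}

\takeaway{Mixing radii removes the error floor of the toy model, at a cost exponential in the degree. When $\log(N/d)\gg\log(2B\log N)$, the two theorems have the same cutoff $(1+o(1))D^*$. The rate $\kappa(q)$ cannot be improved in either direction.}

\section{Implications}

We use these theorems to answer three questions.

\smallskip\noindent\textbf{Q1. What does a given false positive rate buy the defender?}

\noindent\textbf{Q2. How many queries does an accurate gradient of a ReLU network cost?}

\noindent\textbf{Q3. When does the defense prevent adversarial examples?}

\subsection{Setup}
For Q2 and Q3, $f$ is the infinite-width limit of a bias-free ReLU network with $L\ge2$ hidden layers and Gaussian weights, scaled to unit variance. Its covariance $\xi$ is the $L$-fold composition of
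\[
k(t)=\frac{\sqrt{1-t^2}+(\pi-\arccos t)\,t}{\pi}
\]
\cite{cho,daniely}, so $\xi(1)=\xi'(1)=1$. Define the continuous distribution function
\[
\Psi(u)=\Prob\big[\Gamma\le3\pi\sqrt u\,|Z_0|\big],\qquad\Psi(\infty)=1,
\]
where $\Gamma\sim\mathrm{Gamma}(3,1)$ and $Z_0\sim\mathcal N(0,1)$ are independent. The following facts are proved in Appendix~\ref{app:relu}.

\begin{lemma}\label{lem:relu}
With absolute constants $c,C$:
\begin{enumerate}
\item[(a)] $w_p\ge c\,2^{-L}p^{-3/2}$ for $p\ge1$, and $W(D)\le CL/\sqrt D$ for $D\ge2$.
\item[(b)] For fixed $L$, $W(D)\sim L\sqrt{2/(\pi^3D)}$ as $D\to\infty$.
\item[(c)] If $L\to\infty$ and $D/L^2\to u\in[0,\infty)$, then $1-W(D)\to\Psi(u)$.
\item[(d)] For $\epsilon\le1/2$, $\ \E\sup_{\|y-x\|\le\epsilon}|f(y)-f(x)-\ip gy|\le C\sqrt{Ld}\,\epsilon^{3/2}$.
\end{enumerate}
\end{lemma}

\subsection{Q1. False Positives and Lipschitz Constants}\label{sec:q1}
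Let $H$ satisfy \eqref{eq:lip} on the sphere and be independent of $f$, and let $\tau>0$. As in~\cite{hooda}, take independent natural queries $x_1,x_2$, and put $\alpha^{fp}=\Prob[\|H(x_1)-H(x_2)\|\le\tau]$ and $M_{\mathcal D}=\E\|x_1-x_2\|$. The general detection bound of~\cite{hooda} depends on the defense and the data only through
\[
\Delta=\frac{K_U}{K_L}\cdot\frac{M_{\mathcal D}}{1-\alpha^{fp}} .
\]

\begin{corollary}
Suppose $\Delta<\sqrt2$. Against $(H,\tau)$, Theorem~\ref{thm:lower} holds with $q=1-\tau^2/(2K_U^2)$, and Theorem~\ref{thm:attack} holds with $q=1-\Delta^2/2$. The attack's rate $\kappa(1-\Delta^2/2)$ cannot be replaced by any smaller function of $\Delta$.
\end{corollary}

\begin{proof}
Answered queries are more than $\tau/K_U$ apart, which gives the first claim. As in~\cite{hooda}, Markov's inequality gives $1-\alpha^{fp}\le K_UM_{\mathcal D}/\tau$, that is, $\tau/K_L\le\Delta$. So queries more than $\Delta$ apart are never flagged, which gives the second.

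For the last claim, let $H$ be the identity. Let natural queries be uniform on $n$ unit vectors at mutual distance $\Delta$, where $2\le n\le d$. Every $\tau<\Delta$ has $\alpha^{fp}=1/n$ and $M_{\mathcal D}/(1-\alpha^{fp})=\Delta$. Apply the first claim with $\tau$ arbitrarily close to $\Delta$.
\end{proof}

For small $\Delta$, the largest rate a defense can impose is therefore $(1+o(1))\pi\Delta^2/4$.

\subsection{Q2. The Cost of an Accurate Gradient}

\begin{corollary}
Fix $q$ and $L\ge2$. If $d\to\infty$, $\log(N/d)/\log\log d\to\infty$ and $\log N\le d^{1/3}$, then
\[
R_q(N)=(1+o(1))\,L\sqrt{\frac{2\kappa(q)}{\pi^3\log(N/d)}} .
\]
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:relu}(a), $B$ is constant, so $\log(2B\log N)=o(D^*)$. The additive errors in Theorems~\ref{thm:lower} and~\ref{thm:attack} are $o((D^*)^{-1/2})$. Apply Lemma~\ref{lem:relu}(b) and let $\eta\to0$.
\end{proof}

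In this range, relative squared error $R$ costs
\[N=d\exp\Big((1+o(1))\frac{2\kappa(q)L^2}{\pi^3R^2}\Big)\]
queries. Without the defense, $d$ finite differences make the error arbitrarily small.

\subsection{Q3. The Trade-off and Attack Success}
Fix $b>0$. An attack \emph{succeeds} if it outputs a unit vector $x_{adv}$ with $\|x_{adv}-x\|\le b/\sqrt d$ and $f(x_{adv})f(x)<0$. The attack need not estimate a gradient. Let $\Phi$ be the standard normal distribution function.

\begin{theorem}\label{thm:depth}
Fix $q$ and $b$, and let $d\to\infty$ with $2\le L=o(\sqrt d)$. The optimal success probability with $N$ queries is
\begin{equation}\label{eq:success}
2\Phi\Big(b\sqrt{1-R_q(N)}\Big)-1+o(1).
\end{equation}
Without the defense it is $2\Phi(b)-1+o(1)$ for all $N\ge d$. With the defense, if $N=\lceil d^{1+\gamma}\rceil$ for fixed $\gamma>0$ and $L/\sqrt{\log d}\to\lambda\in[0,\infty]$, it converges to
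\begin{equation}\label{eq:window}
2\Phi\left(b\sqrt{\Psi\Big(\frac{\gamma}{\kappa(q)\lambda^2}\Big)}\right)-1 .
\end{equation}
This equals $2\Phi(b)-1$ at $\lambda=0$ and $0$ at $\lambda=\infty$. More generally, the success probability tends to $0$ whenever $N\ge d$ and $\log N=o(L^2)$.
\end{theorem}

\begin{proof}
Let $Y$ be the set of answered queries, and let $\bar g$ be the conditional mean of $g$ given the transcript. Conditionally, $g-\bar g$ is centered Gaussian, with covariance at most $I_m$ and trace $m\,e(Y)$. So each of
\[\|g-\bar g\|^2-m\,e(Y),\qquad \ip{\bar g}{g-\bar g},\qquad \|g\|^2-m\]
has second moment at most $2m$. It follows that $\|\bar g\|^2/m=1-e(Y)+o_P(1)$, uniformly over attacks.

Put $\epsilon=b/\sqrt d$. The conditional variance of $\ip{g-\bar g}{x_{adv}}$ is at most $\epsilon^2$. By Lemma~\ref{lem:relu}(d) and $L=o(\sqrt d)$,
\[f(x_{adv})=f(x)+\ip{\bar g}{x_{adv}}+o_P(1).\]
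Now $|\ip{\bar g}{x_{adv}}|\le\epsilon\|\bar g\|$ and $e(Y)\ge R_q(N)$. So success requires $|f(x)|\le b\sqrt{1-R_q(N)}+o_P(1)$, where $f(x)\sim\mathcal N(0,1)$.

Conversely, query a fixed set $Y$ within $o(1)$ of the infimum in \eqref{eq:design}. Move along the sphere to distance $\epsilon$ in direction $-\operatorname{sign}(f(x))\bar g$. The score moves toward the opposite label by $b\sqrt{1-e(Y)}+o_P(1)$. This proves \eqref{eq:success}. Without the defense the same argument applies, and the infimum of $e(Y)$ is $0$.

It remains to evaluate $R_q(N)$. By Lemma~\ref{lem:relu}(a), $\log(2B\log N)=O(L+\log\log N)$.
\begin{itemize}
\item If $0<\lambda<\infty$, this is $o(L^2)$, and $D^*/L^2\to\gamma/(\kappa(q)\lambda^2)$. Apply Theorems~\ref{thm:lower} and~\ref{thm:attack} with Lemma~\ref{lem:relu}(c), and let $\eta\to0$.
\item If $\lambda=0$, Theorem~\ref{thm:attack} and Lemma~\ref{lem:relu}(a) give $R_q(N)\to0$.
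\item If $\log N=o(L^2)$, which includes $\lambda=\infty$, the cutoff in Theorem~\ref{thm:lower} is $o(L^2)$. Lemma~\ref{lem:relu}(c) gives $R_q(N)\to1$.\qedhere
\end{itemize}
\end{proof}

One may also require $x_{adv}$ itself to pass the same query store. This cannot help the attacker, so \eqref{eq:window} remains an upper bound. In the other direction, run Theorem~\ref{thm:attack} with $q^2$ in place of $q$. All probes then have $|\ip x{y_i}|\le a<q$, so for large $d$ none of them causes $x_{adv}$ to be flagged. This attains \eqref{eq:window} with $\kappa(q^2)$, and the threshold depth is still of order $\sqrt{\log d}$.

\section{Conclusion}
For Gaussian process classifiers, a similarity threshold hides the gradient above degree $\log(N/d)/\kappa(q)$ from every attacker, and it hides nothing more. This turns the cost of evasion suggested by Hooda et al.\ into a sharp law. It also shows that the same defense can be ineffective or provably secure, depending on the depth of the network behind it.

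The results concern random networks of infinite width, and we make no claim about trained ones. The lower bound covers label-only attacks, but the matching attack uses scores and is designed only to evade pairwise similarity tests. The two cutoffs are not shown to agree when $N/d$ is polylogarithmic in $d$.

\begin{thebibliography}{99}\small
\bibitem{bartlett} P. Bartlett, S. Bubeck, Y. Cherapanamjeri. Adversarial examples in multi-layer random ReLU networks. arXiv:2106.12611, 2021.
\bibitem{bietti} A. Bietti, F. Bach. Deep equals shallow for ReLU networks in kernel regimes. ICLR, 2021.
\bibitem{bubeck} S. Bubeck, Y. Cherapanamjeri, G. Gidel, R. Tachet des Combes. A single gradient step finds adversarial examples on random two-layers neural networks. arXiv:2104.03863, 2021.
\bibitem{sd} S. Chen, N. Carlini, D. Wagner. Stateful detection of black-box adversarial attacks. arXiv:1907.05587, 2019.
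\bibitem{cho} Y. Cho, L. Saul. Kernel methods for deep learning. NeurIPS, 2009.
\bibitem{piha} S.-H. Choi, J. Shin, Y.-H. Choi. PIHA: Detection method using perceptual image hashing against query-based adversarial attacks. Future Generation Computer Systems, 2023.
\bibitem{daniely} A. Daniely, R. Frostig, Y. Singer. Toward deeper understanding of neural networks: the power of initialization and a dual view on expressivity. NeurIPS, 2016.
\bibitem{depalma} G. De Palma, B. Kiani, S. Lloyd. Adversarial robustness guarantees for random deep neural networks. arXiv:2004.05923, 2020.
\bibitem{feller} W. Feller. \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed. Wiley, 1971.
\bibitem{oars} R. Feng, A. Hooda, N. Mangaokar, K. Fawaz, S. Jha, A. Prakash. Stateful defenses for machine learning models are not yet secure against black-box attacks. CCS, 2023.
\bibitem{gluch} G. G{\l}uch, R. Urbanke. Query complexity of adversarial attacks. arXiv:2010.01039, 2020.
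\bibitem{hayou} S. Hayou, A. Doucet, J. Rousseau. On the impact of the activation function on deep neural networks training. ICML, 2019.
\bibitem{hooda} A. Hooda, N. Mangaokar, R. Feng, K. Fawaz, S. Jha, A. Prakash. Theoretically principled trade-off for stateful defenses against query-based black-box attacks. arXiv:2307.16331, 2023.
\bibitem{nes} A. Ilyas, L. Engstrom, A. Athalye, J. Lin. Black-box adversarial attacks with limited queries and information. ICML, 2018.
\bibitem{lam} H. Lam, H. Li, X. Zhang. Minimax efficient finite-difference stochastic gradient estimators using black-box function evaluations. arXiv:2007.04443, 2020.
\bibitem{lee} D. Z. Lee, H. Fang, E.-C. Chang. Enhancing stateful detection of adversarial attacks with soft-labels' temporality and robust similarity approximations. arXiv:2606.21592, 2026.
\bibitem{blacklight} H. Li, S. Shan, E. Wenger, J. Zhang, H. Zheng, B. Zhao. Blacklight: Scalable defense for neural networks against query-based black-box attacks. USENIX Security, 2022.
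\bibitem{ms} A. Moitra, M. Saks. A polynomial time algorithm for lossy population recovery. FOCS, 2013.
\bibitem{osw} A. Orlitsky, A. T. Suresh, Y. Wu. Optimal prediction of the number of unseen species. PNAS, 2016.
\bibitem{pt} B. Polyak, A. Tsybakov. Optimal order of accuracy of search algorithms in stochastic optimization. Problems of Information Transmission, 1990.
\bibitem{psw} Y. Polyanskiy, A. T. Suresh, Y. Wu. Sample complexity of population recovery. arXiv:1702.05574, 2017.
\bibitem{trefethen} L. N. Trefethen. Quantifying the ill-conditioning of analytic continuation. BIT Numerical Mathematics 60:901--915, 2020.
\end{thebibliography}

\appendix
\section{Supplementary Proofs}

\subsection{Proof of Lemma~\ref{lem:moments}}\label{app:moments}

Let $I=[-a,a]$, and let $\Omega$ be the open unit disk with $I$ removed. We first record the classical formula for the harmonic measure of $I$.

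\begin{lemma}\label{lem:omega}
There is a continuous function $\omega$ on the closed unit disk that is harmonic in $\Omega$, equals $1$ on $I$, and equals $0$ on the unit circle. Uniformly in $\varphi$,
\[\omega(e^{-s+i\varphi})=s\,\sigma(\varphi)+O(s^2)\qquad(s\downarrow0),\]
where $\sigma$ is continuous and $0<\sigma(\varphi)\le\sigma(0)=2/\kappa(a^2)$.
\end{lemma}

\begin{proof}
With principal branches, $Q(z)=z\sqrt{1-a^2/z^2}\sqrt{1-a^2z^2}$ is analytic and nonzero on $\{|z|<1/a\}\setminus I$. Put
\[
J=\int_a^1\frac{dt}{Q(t)},\qquad \omega(z)=-\frac1J\operatorname{Re}\int_1^z\frac{dv}{Q(v)} .
\]
On the unit circle, $dz/Q=i\,d\varphi/|1-a^2e^{2i\varphi}|$ is purely imaginary. So $\omega$ is single-valued and harmonic, and it vanishes on the circle. On either side of $I$ the values of $Q$ are purely imaginary, and $1/Q$ has only inverse square root singularities, at $\pm a$. So $\omega$ extends continuously to $I$, with constant value $\omega(a)=1$. Differentiating radially gives $\sigma(\varphi)=1/(J|1-a^2e^{2i\varphi}|)$.

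The substitution $t\mapsto1/t$ shows that $2J=\int_a^{1/a}dt/Q(t)$. Substituting $a^2t^2=\cos^2\varphi+a^4\sin^2\varphi$ then gives
\[2J=\int_0^{\pi/2}\frac{d\varphi}{\sqrt{\cos^2\varphi+a^4\sin^2\varphi}}=\frac{\kappa(a^2)}{1-a^2}.\qedhere\]
\end{proof}

Write $\sigma_0=\sigma(0)$, so that $D_A=\sigma_0\log A$. The maximum principle gives $0\le\omega\le1$.

\begin{proof}[Proof of Lemma~\ref{lem:moments}(a)]
The function $F(z)=\int z(z-t)^{-1}d\mu(t)$ is analytic off $I$, and equals $\sum_n\mu_nz^{-n}$ for $|z|>a$. So $|F|\le M$ on the unit circle.

Let $\rho=1/(1+\eta/2)$. The level set $\{\omega=\rho\}$ is at positive distance from $I$, so $|F|\le C_1AM$ on it, for a constant $C_1\ge1$. The maximum principle for $\log|F|$ gives
\[|F(z)|\le M(C_1A)^{\omega(z)/\rho}\qquad\text{wherever }\omega(z)\le\rho .\]
By Lemma~\ref{lem:omega}, we can fix $s>0$ so small that $e^{-s}>a$ and $\omega/\rho\le(1+\eta)\sigma_0s<1$ on $|z|=e^{-s}$. Cauchy's estimate on this circle gives
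\[|\mu_n|\le e^{-sn}M(C_1A)^{(1+\eta)\sigma_0s},\]
which is the claim with $c=s$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:moments}(b)]
Let $D=(1-\eta)\sigma_0\log A$. For a complex polynomial $h=\sum_nh_nz^n$, define
\[
\ell(h)=\sum_nh_n\Prob[X\ge n],\qquad \|h\|_*=\max\Big\{\max_{|z|=1}|h|,\ A\max_I|h|\Big\}.
\]
Suppose $\|h\|_*\le1$. The maximum principle gives $|h|\le A^{-\omega}$ on the disk. The partial sum $\sum_{n\le j}h_n$ is the $j$th Taylor coefficient of $h(z)/(1-z)$. Averaging Cauchy's formula over $j=X$ gives
\[
\ell(h)=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{h(z)\,e^{D(1/z-1)}}{1-z}\,d\varphi,\qquad z=e^{-s+i\varphi}.
\]
The numerator has modulus at most $A^{E(\varphi)}$, where
\[E(\varphi)=(1-\eta)\sigma_0(e^s\cos\varphi-1)-\omega(e^{-s+i\varphi}).\]
Choose $\varphi_0\in(0,\pi/2)$ such that $\sigma(\varphi)\ge(1-\eta/2)\sigma_0$ for $|\varphi|\le\varphi_0$. On this arc, $E(\varphi)\le-\eta\sigma_0s/2+O(s^2)$. Off it, $E(\varphi)\le(1-\eta)\sigma_0(e^s\cos\varphi_0-1)$. For a small fixed $s$, both bounds are at most $-c$. Hence $|\ell(h)|\le\zeta\|h\|_*$ for every polynomial $h$, with $\zeta=CA^{-c}$.

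By the Hahn--Banach and Riesz representation theorems, there are complex measures $\nu_1$ on the unit circle and $\nu_2$ on $I$ with
\[\ell(h)=\int h\,d\nu_1+A\int h\,d\nu_2,\qquad\|\nu_1\|+\|\nu_2\|\le\zeta .\]
Set $\mu=A\operatorname{Re}\nu_2$. Taking $h=z^n$ and real parts proves the claim.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:relu}}\label{app:relu}

We use the known small-angle recursion for ReLU kernels (see~\cite{hayou}), and read off coefficient decay from the behavior at $t=1$, as in~\cite{bietti}. Put $\theta_0=\arccos t$ and $\cos\theta_{l+1}=k(\cos\theta_l)$. We have $k'(\cos\theta)=1-\theta/\pi$ and $k(\cos\theta)=\cos\theta+(\sin\theta-\theta\cos\theta)/\pi$. So the angles $\theta_l$ are nonincreasing, and
\begin{equation}\label{eq:angles}
\sum_pw_pt^{p-1}=\xi'(t)=\prod_{l<L}\Big(1-\frac{\theta_l}\pi\Big),\qquad
\theta_{l+1}=\theta_l-\frac{\theta_l^2}{3\pi}+O(\theta_l^3).
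\end{equation}
In particular,
\begin{equation}\label{eq:holder}
1-\xi'(t)\le L\arccos(t)/\pi .
\end{equation}

\begin{proof}[Proof of (a)]
Since $k(0)=1/\pi$ and $k'(t)=1/2+\arcsin(t)/\pi$, the coefficients of $k$ are nonnegative, with $k_1=1/2$ and $k_{2j}\ge cj^{-5/2}$ for $j\ge1$. Coefficientwise, $k\circ k$ dominates $k_1k+k_2k^2$, and the coefficient of $t^{2j+1}$ in $k^2$ is at least $k_{2j}$. So $\xi_p\ge cp^{-5/2}$ when $L=2$. Composing with $k$ on the outside retains at least half of each coefficient, which proves the first bound.

For the second, take $t=e^{-1/D}$ in \eqref{eq:holder}. This gives $(1-e^{-1/2})W(D)\le1-\xi'(t)\le CL/\sqrt D$.
\end{proof}

\begin{proof}[Proof of (b)]
For fixed $L$ and $t\uparrow1$, \eqref{eq:angles} gives
\[\sum_{n\ge0}W(n+1)t^n=\frac{1-\xi'(t)}{1-t}\sim\frac{\sqrt2L}\pi(1-t)^{-1/2}.\]
Karamata's theorem~\cite[XIII.5]{feller} states that if $a_n\ge0$ is monotone and $\sum a_nt^n\sim K(1-t)^{-1/2}$, then $a_n\sim K/\sqrt{\pi n}$. This proves the claim.
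\end{proof}

\begin{proof}[Proof of (c)]
Fix $s>0$ and take $t=e^{-s/L^2}$, so that $\theta_0\sim\sqrt{2s}/L$. By \eqref{eq:angles}, $1/\theta_l=1/\theta_0+l/(3\pi)+O(1)$ uniformly for $l\le L$, and $\sum_{l<L}\theta_l^2=O(1/L)$. A Riemann sum gives
\[
\sum_pw_pe^{-s(p-1)/L^2}\longrightarrow\Big(1+\frac{\sqrt{2s}}{3\pi}\Big)^{-3}.
\]
Since $\E e^{-sv^2/Z_0^2}=e^{-v\sqrt{2s}}$ for $v\ge0$, the limit is the Laplace transform of $\Gamma^2/(9\pi^2Z_0^2)$. This variable has distribution function $\Psi$. The continuity theorem for Laplace transforms finishes the proof.
\end{proof}

\begin{proof}[Proof of (d)]
Write $y=tx+v$, with $v\in x^\perp$, $\|v\|\le\epsilon$ and $t=\sqrt{1-\|v\|^2}$. These points include all those in the supremum. Put $\rho(v)=f(y)-f(x)-\ip gv$ and $U(v)=\xi'(t)v$. By \eqref{eq:cov},
\[
\E(\rho(v)-\rho(v'))^2=2\big(1-\xi(\ip y{y'})\big)-2\ip{U(v)-U(v')}{v-v'}+\|v-v'\|^2 .
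\]
Since $|\xi'|\le1$, the first term is at most $\|y-y'\|^2\le(1+C\epsilon^2)\|v-v'\|^2$.

The Jacobian of $U$ is $\xi'(t)I_m-\xi''(t)vv^\top/t$. As $\xi''$ is increasing on $[0,1)$,
\[\xi''(t)\|v\|^2\le2(1-t)\xi''(t)\le2(1-\xi'(t)).\]
By \eqref{eq:holder}, the Jacobian extends continuously to $v=0$ and is at least $(1-CL\epsilon)I_m$. Therefore
\[\E(\rho(v)-\rho(v'))^2\le CL\epsilon\|v-v'\|^2 .\]
Compare $\rho$ with the linear process $v\mapsto\sqrt{CL\epsilon}\,\ip{g'}{v}$, where $g'\sim\mathcal N(0,I_m)$. The Sudakov--Fernique inequality gives $\E\sup\rho\le\sqrt{CL\epsilon}\,\epsilon\sqrt m$. Since $\rho$ is symmetric and $\rho(0)=0$, we have $\E\sup|\rho|\le2\,\E\sup\rho$.
\end{proof}

\end{document}
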